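# High-Dimensional Calibration from Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of rounds needed for $\epsilon$-calibrated online forecasts over a convex set $\mathcal P\subset\mathbb R^d$ of diameter $D$ in an arbitrary norm. Fishelson, Golowich, Mohri and Schneider proved that $\exp(O(\rho\epsilon^{-2}\log(D/\epsilon)))$ rounds suffice, where $\rho$ is the range of a strongly convex function on $\mathcal P$. We remove the logarithm, and we show that only a residual part of $\mathcal P$ need be paid for in this way. If $\mathcal P\subseteq\mathcal Q+\mathcal Z$, then the logarithm of the horizon is at most a cutting-plane cost for $\mathcal Q$ plus an averaging cost for $\mathcal Z$.

For multi-class forecasts with Euclidean (Brier) error, this gives $\exp(O(\epsilon^{-2/3}\log^{1/3}(1/\epsilon)))$ rounds for any number of classes. The best previous dimension-free bound, due to Fishelson and Mohri, was $\exp(O(1/\epsilon))$. We also prove that $\exp(\Omega(\epsilon^{-2/3}))$ rounds are necessary. More generally, for the $\ell_r$ ball with $\ell_q$ error and $1\le r<q<\infty$, the optimal dimension-free horizon is $\exp(\widetilde\Theta(\epsilon^{-1/(1+1/r-1/q)}))$.

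## 1 Introduction

Suppose that a forecaster assigns probabilities each day to the possible states of tomorrow's weather. The forecasts are *calibrated* if, on the days when a given forecast was issued, the observed frequencies agree with it. They are *$\epsilon$-calibrated* if the disagreement, averaged over days, is at most $\epsilon$. For binary events, Foster and Vohra [FV98] showed that $\mathrm{poly}(1/\epsilon)$ rounds suffice even against an adversary.

When outcomes lie in a convex set $\mathcal P\subset\mathbb R^d$, their method takes $(1/\epsilon)^{O(d)}$ rounds. Peng [Pen25] reduced this to $d^{\widetilde O(1/\epsilon^2)}$ for the simplex with $\ell_1$ error. Fishelson, Golowich, Mohri and Schneider [FGMS25] extended the result to every set and norm. Their main theorem gives average *squared* error $\epsilon^2$, which implies $\epsilon$-calibration, within $T$ rounds for
$$\log T=O\big(\rho\,\epsilon^{-2}\log(D/\epsilon)\big).$$

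Fishelson and Mohri [FM26] then used harmonic weights to obtain $\epsilon$-calibration with $\log T=O(\gamma/\epsilon)$, for a geometric parameter $\gamma\ge D/2$. In high dimensions this is optimal for the simplex with $\ell_1$ error (a result of Zou; see [Tan26]) and for the $\ell_q$ ball with $\ell_q$ error [Tan26].

Neither general guarantee is ever smaller than $\exp(\Omega(D/\epsilon))$. In particular, with Euclidean error they give the same order of exponent for the simplex as for the whole unit ball.

### 1.1 Our results

Let $T^\star(\epsilon)$ be the number of rounds needed for average squared error $\epsilon^2$.

**Theorem 1.1** (Informal restatement of Theorem 3.1). *Let $\mathcal P\subseteq\mathcal Q+\mathcal Z$ with $\mathcal Z$ convex. Suppose that any point of $\mathcal Q$ can be located to accuracy $\epsilon$ with $k$ cutting-plane queries. Then*
$$\log T^\star(6\epsilon)=O\left(k\Lambda+\min\left\{\frac{\rho(\mathcal Z)}{\epsilon^2},\ \frac{\kappa\operatorname{diam}(\mathcal Z)}{\epsilon}\right\}\right),$$
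*where $\Lambda$ is a logarithmic factor and $\kappa$ depends only on the norm. For $\mathcal Q=\{0\}$ and $\mathcal Z=\mathcal P$, we have $\log T^\star(\epsilon)=O(\rho(\mathcal P)/\epsilon^2)$.*

This has the following consequences.

- In every geometry, the logarithm in the bound of [FGMS25] disappears. No bound of smaller order in the single parameter $\rho/\epsilon^2$ is possible: the $\ell_1$ ball has $\rho=O(\log d)$ and needs $d^{\Omega(1)}$ rounds at a small fixed accuracy [Tan26, Theorem 1.3].
- For the simplex with Euclidean error, let $\mathcal Q$ consist of the vectors rounded down to multiples of $1/k$. The residual has norm at most $k^{-1/2}$, so $\log T^\star=\widetilde O(k+k^{-1/2}/\epsilon)$. The best $k$ gives $\widetilde O(\epsilon^{-2/3})$.

The second bound belongs to a family of bounds whose exponents are optimal.

**Theorem 1.2** (Informal restatement of Corollary 3.2 and Theorem 4.1). *Fix $1\le r<q<\infty$ and put $\theta=1/r-1/q$. For the $\ell_r$ ball with $\ell_q$ error, and for the simplex when $r=1$,*
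$$c\,\epsilon^{-\frac1{1+\theta}}\ \le\ \log T^\star(\epsilon)\ \le\ C\,\epsilon^{-\frac1{1+\theta}}\log^{\frac\theta{1+\theta}}(1/\epsilon).$$
*The upper bound holds for all $d$. The lower bound holds for $d\ge\mathrm{poly}(1/\epsilon)$, even for unsquared error.*

Our algorithm, $\mathtt{CutCal}$, has three parts.

1. A minimax step produces a *hint* that can stand in for the coming outcome.
2. The hint routes the round through a tree. Each edge either shortens the time scale or makes one cut in $\mathcal Q$. Cuts are never undone along a path, so their cost is added to the cost of the time scales.
3. Harmonic weights are applied among siblings in the tree. The $\mathcal Q$-components of siblings nearly agree, and the $\mathcal Z$-components contribute a Hilbert transform on the tree, which we bound by decoupling.

Harmonic weights and their link to the Hilbert transform are due to [FM26]. The routing by cutting planes and the analysis on the resulting data-dependent tree are new. Unlike the algorithms of [FGMS25, FM26], $\mathtt{CutCal}$ depends on the geometry, and we make no claim about its running time. Appendix A credits the other tools we use.

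## 2 Setup

We write $\|\cdot\|_*$ for the dual norm, $\mathcal B_r^d$ for the unit $\ell_r$ ball, $\Delta_d$ for the simplex, and $q'=q/(q-1)$ for a conjugate exponent. For a sequence $(x_t)$ and a set $B$ of rounds, $\bar x(B)$ is the average over $B$.

### 2.1 Calibration

Let $\mathcal P\subset\mathbb R^d$ be bounded and convex. In round $t\in[T]$ the forecaster announces a finitely supported distribution $\mathbf x_t$ on $\mathcal P$, and the adversary responds with $y_t\in\mathcal P$. Put $n_p=\sum_t\mathbf x_t(p)$ and $U_p=\sum_t\mathbf x_t(p)(y_t-p)$. With $0/0=0$, define
$$\mathsf{Cal}_T^{\|\cdot\|}=\sum_p\|U_p\|,\qquad \mathsf{Cal}_T^{\|\cdot\|^2}=\sum_p\frac{\|U_p\|^2}{n_p}.$$
Let $T^\star(\epsilon)$ be the least $T_0$ such that, for each $T\ge T_0$, some forecaster guarantees $\mathsf{Cal}_T^{\|\cdot\|^2}\le\epsilon^2T$. By Cauchy–Schwarz, that forecaster also has $\mathsf{Cal}_T^{\|\cdot\|}\le\epsilon T$.

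A *pure* forecaster draws a single prediction in each round and is evaluated on its draws. The adversary sees the past but not the current draw.

The function
$$(U,n)\mapsto\|U\|^2/n=\sup_{\lambda\ge0}\big(2\lambda\|U\|-\lambda^2n\big)\tag{1}$$
is convex and subadditive. Subadditivity means that splitting a prediction into several *labels*, each evaluated separately, can only increase the error. Convexity turns a bound on the expected error of a pure forecaster into a deterministic bound: announce the law of its prediction given $y_1,\dots,y_{t-1}$. For our forecaster this law has finite support.

### 2.2 Cutting planes

We locate an unknown point $a\in V$ by querying centers $c$. Each reply is a direction that separates $a$ from $c$ by more than $\sigma$, together with one of $b$ symbols of advice.

**Definition 2.1.** Fix $\sigma>0$ and $b\in\mathbb N$. Only the empty set has $\mathsf{Cut}_{\sigma,b}=0$. For $i\ge1$, we say that $\mathsf{Cut}_{\sigma,b}(V)\le i$ if there is a *center* $c\in\mathbb R^d$ such that, whenever $\|f\|_*\le1$, the *cap*
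$$\{a\in V:\langle f,a-c\rangle>\sigma\}$$
is a union of at most $b$ sets with $\mathsf{Cut}_{\sigma,b}\le i-1$.

By induction, this property passes to subsets and from $i$ to $i+1$. The set $V$ need not be convex. The following lemma is proved in Appendix B.

**Lemma 2.2.**

1. *If $\operatorname{diam}V\le D$, the center can be chosen within distance $D+\sigma$ of every point of $V$.*
2. *In the Euclidean norm, $\mathsf{Cut}_{\sigma,1}(V)\le1+\operatorname{diam}(V)^2/\sigma^2$.*
3. *Let $1\le r<q<\infty$, $n\in\mathbb N$ and $\mathcal Q=n^{-1/r}\mathbb Z^d\cap\mathcal B_r^d$. In the $\ell_q$ norm, $\mathsf{Cut}_{\sigma,b}(\mathcal Q)\le n+1$ for $b=\lceil2n(n/\sigma)^{q'}\rceil$.*

### 2.3 Rates and norm constants

For a convex set $\mathcal Z$, let $\rho(\mathcal Z)$ be the infimum of $\sup R-\inf R$ over convex $R:\mathcal Z\to\mathbb R$ satisfying
$$R\Big(\frac{x+y}2\Big)\le\frac{R(x)+R(y)}2-\frac{\|x-y\|^2}4.\tag{2}$$
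Note that $\operatorname{diam}(\mathcal Z)^2\le4\rho(\mathcal Z)$. Also, $\rho(\mathcal P)$ is at most the parameter $\mathsf{Rate}(\mathcal P,\|\cdot\|)$ of [FGMS25], since the Bregman divergence of their regularizer from a fixed point satisfies (2).

For $\tau\in(1,2]$ and $S\ge1$, call the norm *$(\tau,S)$-smooth* if some differentiable $\Phi$ with $\Phi(0)=0$ satisfies
$$\Phi(x)\ge\|x\|^\tau,\qquad\Phi(x+\xi)\le\Phi(x)+\langle\nabla\Phi(x),\xi\rangle+S^\tau\|\xi\|^\tau.\tag{3}$$
Every norm on $\mathbb R^d$ is $(2,\sqrt d)$-smooth by John's theorem. Taking $\Phi=\|\cdot\|_q^\tau$, the $\ell_q$ norm is $(2,\sqrt{q-1})$-smooth for $2\le q<\infty$ and $(q,2)$-smooth for $1<q<2$.

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We use two more constants of the norm.

- The UMD constant $\beta$ is the least number with $\|\sum_i\pm X_i\|_{L^2}\le\beta\|\sum_iX_i\|_{L^2}$ for all finite martingale difference sequences and all fixed signs.
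- The constant $\hbar$ is the least number such that, for every $W$ and every periodic sequence $(x_u)$, with $u$ uniform over a period,
$$\Big\|\sum_{h=1}^W\frac{x_{u+h}-x_{u-h}}h\Big\|_{L^2}\le\hbar\,\|x_u\|_{L^2}.\tag{4}$$

Set $\kappa=\beta^2\hbar$. The Euclidean norm has $\beta=1$. It has $\hbar\le4$ by Parseval's identity and the bound $|\sum_{h\le W}\sin(hx)/h|\le2$.

For $\ell_q$ with $1<q<\infty$, $\kappa$ is bounded in terms of $q$ alone. This follows from two classical facts [BGM86, HNVW16]: infinite-dimensional $\ell_q$ has finite UMD constant, and for any such space $X$ the truncated discrete Hilbert transforms are uniformly bounded on $\ell_2(\mathbb Z;X)$. Applying the second fact to long stretches of a periodic sequence gives (4).

## 3 Main result

Throughout this section the norm is $(\tau,S)$-smooth and $\mathcal P\subseteq\mathcal Q+\mathcal Z$. The set $\mathcal Z$ is bounded and convex, and $\mathcal P$ and $\mathcal Q$ have diameter at most $D$. We fix $0<\epsilon\le\sigma\le D$ and integers $b$ and $k\ge\mathsf{Cut}_{\sigma,b}(\mathcal Q)$.

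### 3.1 Algorithm description

$\mathtt{CutCal}$ has two parameters $L,W\in\mathbb N$. Define
$$J=\sum_{h=1}^W\frac1h,\qquad m=\Big\lceil\Big(\frac{3SD}\epsilon\Big)^{\tau'}\Big\rceil,\qquad H=\Big\lceil\frac{6(L+k)WD^2}{\epsilon^2}\Big\rceil,$$
$$M=3(L+k)m^2,\qquad C_{i,j}=M(4Hmb)^{i-1}H^j.$$
We require $T\ge C_{k,L}$. In round $t$ the algorithm draws a hint $\mu_t\in\mathcal P$, as explained at the end of this subsection. It writes $\mu_t=a_t+z_t$ with $a_t\in\mathcal Q$ and $z_t\in\mathcal Z$ by a fixed rule.

**Routing.** A *stream of type $(V,i,j)$* has $V\subseteq\mathcal Q$ with $\mathsf{Cut}_{\sigma,b}(V)\le i$, and receives only rounds with $a_t\in V$. It groups them, in order of arrival, into *nodes* of capacity $C_{i,j}$. A node is created when it receives its first round, and we identify it with its set of rounds. Every round enters a top stream of type $(\mathcal Q,k,L)$.

Nodes with $j=0$ are *leaves*. Any other node $v$ has a center $c_v$ for $(V,i)$, chosen as in Lemma 2.2(1). It also has its own *main stream* of type $(V,i,j-1)$, whose nodes $B_{v,0},B_{v,1},\dots$ are the *main children* of $v$. To fill each main child, $v$ sets $X=0$ and collects $m$ batches of $C_{i,j-1}/m$ rounds. A batch is collected as follows.

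1. Choose $f$ with $\|f\|_*=1$ and $\nabla\Phi(X)=\|\nabla\Phi(X)\|_*f$. Choose $\zeta$ with $\|\zeta\|=\langle f,\zeta\rangle=\sigma$.
2. Write the cap of $f$ as a union of at most $b$ nonempty sets $V'$ with $\mathsf{Cut}_{\sigma,b}(V')\le i-1$. For each one, open a new *side stream* of type $(V',i-1,j)$. Its nodes are *side children* of $v$.
3. A round arriving at $v$ joins the batch, and enters the main stream, if $\langle f,a_t-c_v\rangle\le\sigma$. Otherwise it enters the first of these side streams whose set contains $a_t$.
4. When the batch is full, add $\bar a(\text{batch})-c_v-\zeta$ to $X$.

Each round descends to a leaf immediately. When $i=1$, all caps are empty. So the path of round $t$ has at most $k-1$ side edges and exactly $L$ main edges. Let $E(t)$ be the set of the $L$ pairs $(v,u)$ with $t\in B_{v,u}$.

**Predicting.** Fix $p_0\in\mathcal P$ and give it label $0$. Label the leaves $1,2,\dots$ in order of creation. When round $s$ creates leaf $\ell$, store
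$$p_\ell=\frac1{LJ}\sum_{(v,u)\in E(s)}\ \sum_{h=1}^W\frac{\bar\mu(B_{v,u-h})}h\ \in\mathcal P.\tag{5}$$
If some $u<W$, store $p_\ell=p_0$ instead.

In round $t$, define a distribution $\pi_t$ on labels by the following experiment. Draw $(v,u)$ uniformly from $E(t)$, and draw $h\in[W]$ with probability $1/(hJ)$. If $h>u$, return $0$. Otherwise draw a uniform round $s\in B_{v,u-h}$ and return the label of its leaf. This round $s$ always precedes $t$.

**Drawing the hint.** Keep a vector $G_\ell$ for each label, initially zero. Let $\pi_t^\mu$ be the distribution that would result from the hint $\mu_t=\mu$, and put $F(\mu)=\sum_\ell\pi_t^\mu(\ell)\nabla\Phi(G_\ell)$. Draw $\mu_t$ from a finitely supported distribution satisfying
$$\mathbb E\langle F(\mu_t),y-\mu_t\rangle\le(2SD)^\tau\quad\text{for all }y\in\mathcal P.\tag{6}$$
Such a distribution exists (Appendix C.2). Route the round, draw $\ell_t\sim\pi_t$, and predict $p_{\ell_t}$. After seeing $y_t$, add to each $G_\ell$ the vector
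$$\xi_{t,\ell}=\mathbb 1[\ell_t=\ell]\,(y_t-p_\ell)-\pi_t(\ell)\,(\mu_t-p_\ell).$$

### 3.2 Main result

**Theorem 3.1** (Main theorem). *Let $\Lambda=\log(2kbSD/\epsilon)$.*

*(a) If $\sigma=\epsilon$, then*
$$\log T^\star(6\epsilon)=O_\tau\left(k\Lambda+\min\left\{\frac{\rho(\mathcal Z)}{\epsilon^2},\ \frac{\kappa\operatorname{diam}(\mathcal Z)}\epsilon\right\}\right).$$

*(b) If the norm is Euclidean ($\tau=2$, $S=1$) and $\mathcal Q=\mathcal P$, then*
$$\log T^\star(6\epsilon)=O\left(k\Lambda+\frac{\sigma^2}{\epsilon^2\Lambda}\right).$$

*(c) For every norm and every $\epsilon\le\operatorname{diam}\mathcal P$, we have $\log T^\star(\epsilon)=O(\rho(\mathcal P)/\epsilon^2)$, with an absolute constant.*

*Parts (a) and (b) also hold for the expected error of pure forecasts.*

With Lemma 2.2(2) and $\sigma^2\approx D\epsilon\Lambda$, part (b) recovers the Euclidean bound $O(D/\epsilon)$ of [FM26]. Any polynomially faster cutting-plane method improves that bound. If $D=O(1)$ and $\mathsf{Cut}_{\sigma,1}(\mathcal P)=O(\sigma^{-\alpha})$ with $\alpha<2$, then $\sigma=\epsilon^{2/(2+\alpha)}$ gives $\log T^\star=\widetilde O(\epsilon^{-2\alpha/(2+\alpha)})$.

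**Corollary 3.2.** *Let $1\le r<q<\infty$, $\theta=1/r-1/q$ and $\epsilon\le1/2$. For every $d$ and every convex $\mathcal P\subseteq\mathcal B_r^d$, in the $\ell_q$ norm,*
$$\log T^\star(\epsilon)=O_q\Big(\epsilon^{-\frac1{1+\theta}}\log^{\frac\theta{1+\theta}}(1/\epsilon)\Big).$$

### 3.3 Outline of the proof of Theorem 3.1

The proof consists of four lemmas, proved in Appendix C. Lemmas 3.3, 3.5 and 3.6 hold for every sequence of hints.

**Step 1: The shape of the tree.** Routing keeps the $\mathcal Q$-component nearly constant across main children, and it wastes little capacity.

**Lemma 3.3.** *Every full main child $B$ of a node $v$ has $\|\bar a(B)-c_v\|\le2\sigma$. The total capacity of all nodes is at most $2(L+k)T$.*

**Step 2: From outcomes to hints.** There are few labels compared with $T$, so it suffices to be calibrated against the hints. Put
$$n_\ell=\sum_t\pi_t(\ell),\qquad U_\ell=\sum_t\pi_t(\ell)(\mu_t-p_\ell),\qquad\mathsf{HintCal}=\sum_\ell\frac{\|U_\ell\|^2}{n_\ell}.$$

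**Lemma 3.4.** *The pure forecasts of $\mathtt{CutCal}$ satisfy $\mathbb E\,\mathsf{Cal}_T^{\|\cdot\|^2}\le\mathbb E\,\mathsf{HintCal}+\epsilon^2T$.*

**Step 3: A Hilbert transform on the tree.** Let $H_v$ be the number of full main children of $v$ after round $T$. For $x:[T]\to\mathbb R^d$, $u<H_v$ and $s\in B_{v,u}$, define
$$\mathcal K_vx(s)=\sum_{h=1}^W\frac{\bar x(B_{v,u+h})-\bar x(B_{v,u-h})}h,$$
with indices taken modulo $H_v$. Set $\mathcal K_vx(s)=0$ for all other $s$, and let $\mathcal K=\sum_v\mathcal K_v$. The $L^2$ norms below refer to a uniform $s\in[T]$.

**Lemma 3.5.** $\mathsf{HintCal}/T\le\|\mathcal K\mu\|_{L^2}^2/(LJ)^2+\epsilon^2$.

**Step 4: Bounding the transform.** We treat the two terms of $\mathcal K\mu=\mathcal Ka+\mathcal Kz$ separately.

**Lemma 3.6.**

1. *$\|\mathcal Ka\|_{L^2}\le4\sigma LJ$. In the Euclidean norm, also $\|\mathcal Ka\|_{L^2}\le8\sigma\sqrt L$.*
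2. *$\|\mathcal Kz\|_{L^2}\le\kappa\operatorname{diam}(\mathcal Z)$.*
3. *$\|\mathcal Kz\|_{L^2}\le6\sqrt{\rho(\mathcal Z)LJ}$.*

The second bound does not depend on $L$. Thus all $L$ levels help to average out the residual, even though cuts are interleaved with them.

## 4 Lower bound

The power of $1/\epsilon$ in Corollary 3.2 cannot be improved. The proof, in Appendix D, adapts the randomly labeled trees of [Pen25] and the hidden tests of Zou and Tang [Tan26] to two different norms.

**Theorem 4.1.** *Let $1\le r<q\le\infty$, $\theta=1/r-1/q$, $n\in\mathbb N$ and $d\ge n\lceil(16n)^r\rceil$. Let $\mathcal P=\mathcal B_r^d$, or let $r=1$ and $\mathcal P=\Delta_d$. For every $T\le2^{n-1}$ there is an oblivious random adversary against which every forecaster has*
$$\mathbb E\,\mathsf{Cal}_T^{\|\cdot\|_q}\ge\frac{T}{2n^{1+\theta}}.$$

Taking $n=\lfloor(3\epsilon)^{-1/(1+\theta)}\rfloor$ gives the lower bound in Theorem 1.2. For the simplex with Euclidean error, $d\ge16\epsilon^{-4/3}$ classes are enough. We do not know whether the remaining factor $\log^{\theta/(1+\theta)}(1/\epsilon)$ is necessary.

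Since $\|\cdot\|_\infty\le\|\cdot\|_q$ for every finite $q$, the two bounds also determine the exponent for $\ell_\infty$ error. In high dimensions, $\log T^\star=\epsilon^{-r/(r+1)+o(1)}$.

## A Additional related work

**Trees and swap regret.** Mixing predictions along a tree of time scales originates in [DDFG24, PR24], and was brought to calibration in [Pen25, FGMS25]. Those trees are fixed in advance. We take the use of labels from [FGMS25].

**Forecasting and approachability.** Condition (6) is the expected variational inequality of defensive forecasting [VTS05, FP26]. The choice of $f$ and $\zeta$ in each batch is response-based approachability [BS15].

**Search and optimization.** Definition 2.1 is a vector analogue of a mistake bound [Lit88]. Mismatched $\ell_r/\ell_q$ geometries have also been studied in convex optimization [BGMM26]. We do not use those results.

**Harmonic analysis.** The proof of Lemma 3.6(2) combines the decoupling inequality of McConnell and Hitczenko [McC89, HNVW16] with transference [CW77]. We include both arguments.

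## B Proofs of preliminary results

*Proof of Lemma 2.2.* (1) Suppose that $\|a_0-c\|>D+\sigma$ for some $a_0\in V$. If $f$ is a unit functional norming $a_0-c$, its cap is all of $V$. Thus $V$ is itself a union of at most $b$ sets of complexity at most $i-1$. Every point is then a valid center, and we choose one in $V$.

(2) If $V$ lies in a ball of radius $R$ around $c$, each point $a$ of the cap of $f$ has $\|a-c-\sigma f\|^2<R^2-\sigma^2$. Start at a point of $V$ and iterate.

(3) Points of $\mathcal Q$ have at most $n$ nonzero coordinates. For $c\in\mathcal Q$, let $V_c$ be the set of points of $\mathcal Q$ that agree with $c$ on its support. We show by downward induction on $|\operatorname{supp}c|$ that
$$\mathsf{Cut}_{\sigma,b}(V_c)\le n+1-|\operatorname{supp}c|,$$
with center $c$. If $|\operatorname{supp}c|=n$, then $V_c=\{c\}$ and all caps are empty.

Otherwise, let $a$ lie in the cap of $f$. Since $\|a-c\|_1\le n$, some coordinate $x\notin\operatorname{supp}c$ has $a_x\ne0$ and $|f_x|>\sigma/n$. Hence $a\in V_{c+a_xe_x}$. As $\|f\|_{q'}\le1$, there are at most $(n/\sigma)^{q'}$ possible $x$, and there are at most $2n$ possible values of $a_x$. This completes the induction. Finally, $V_0=\mathcal Q$. ∎

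## C Proof of Theorem 3.1

### C.1 The shape of the tree

*Proof of Lemma 3.3.* Each increment $\xi=\bar a(\text{batch})-c_v-\zeta$ of $X$ has $\|\xi\|\le D+2\sigma\le3D$. It also has $\langle f,\xi\rangle\le0$, and hence $\langle\nabla\Phi(X),\xi\rangle\le0$. By (3), after $m$ batches,
$$\|X\|/m\le3SD\,m^{-1/\tau'}\le\epsilon\le\sigma.$$
The vector $\bar a(B)-c_v$ is $X/m$ plus the average of the vectors $\zeta$. Its norm is therefore at most $2\sigma$.

Now consider a non-leaf node $v$ of capacity $C$. At most $Hm$ of its batches see an arrival, so it uses at most $Hmb$ side streams. Each stream has at most one incomplete node. The children of $v$ therefore have total capacity at most
$$|v|+\frac CH+Hmb\cdot\frac C{4Hmb}\le|v|+\frac C2.$$
The top nodes have total capacity at most $T+C_{k,L}\le2T$. Nodes at the same depth are disjoint, so by induction every depth has total capacity at most $2T$. There are at most $L+k$ depths. ∎

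### C.2 From outcomes to hints

We first check that (6) can be met. The map $F$ is bounded, because its values are convex combinations of finitely many vectors. Take a sufficiently fine finite net of $\mathcal P$. For every $y$ in the closure of $\mathcal P$, the nearest net point $\mu$ has $\langle F(\mu),y-\mu\rangle\le(2SD)^\tau$. This payoff is affine in $y$, so the minimax theorem gives a distribution on the net satisfying (6).

*Proof of Lemma 3.4.* Each leaf has capacity at least $M$, so by Lemma 3.3 there are at most $2T/(3m^2)$ leaves. Since $T\ge3m^2$, all labels lie in a fixed set of size at most $T/m^2$.

Condition on the past and on $y_t$. Then $\mathbb E[\xi_{t,\ell}\mid\mu_t]=\pi_t(\ell)(y_t-\mu_t)$. Also $\sum_\ell\|\xi_{t,\ell}\|\le2D$. By (3) and (6), the expectation of $\sum_\ell\Phi(G_\ell)$ grows by at most $2(2SD)^\tau$ per round. Hölder's inequality gives, after round $T$,
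$$\mathbb E\sum_\ell\|G_\ell\|\le(T/m^2)^{1/\tau'}(2T)^{1/\tau}\cdot2SD\le4SD\,m^{-2/\tau'}T.$$

Let $N_\ell$ count the rounds with $\ell_t=\ell$. Each $N_\ell-n_\ell$ is a sum of martingale differences, and $\mathbb E\sum_\ell(N_\ell-n_\ell)^2\le T$. Since $\tau'\ge2$,
$$\mathbb E\sum_\ell|N_\ell-n_\ell|\le T/m\le m^{-2/\tau'}T.$$

The realized error vector of label $\ell$ is $Y_\ell=\sum_{t:\ell_t=\ell}(y_t-p_\ell)=U_\ell+G_\ell$. With $\lambda=\|Y_\ell\|/N_\ell\le D$, equation (1) gives
$$\frac{\|Y_\ell\|^2}{N_\ell}=2\lambda\|Y_\ell\|-\lambda^2N_\ell\le\frac{\|U_\ell\|^2}{n_\ell}+2D\|G_\ell\|+D^2|N_\ell-n_\ell|.$$
Sum over $\ell$ and take expectations. The last two terms contribute at most $9SD^2m^{-2/\tau'}T\le\epsilon^2T$. Merging labels with equal predictions does not increase the error. ∎

### C.3 The transform on the tree

*Proof of Lemma 3.5.* Split each nonzero label according to the round $s$ drawn in the experiment defining $\pi_t$. By (1), this can only increase the error. Call $s$ *good* if $W\le u<H_v-W$ for all $(v,u)\in E(s)$, and *bad* otherwise.

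Let $s$ be good. It is drawn only from rounds $t\in B_{v,u+h}$ with $(v,u)\in E(s)$ and $h\in[W]$. For each such $t$, this way of drawing $s$ has probability $1/(LhJ|B_{v,u}|)$. The children $B_{v,u}$ and $B_{v,u+h}$ are full, so they have equal size. Hence $s$ receives total mass exactly $1$, and its average hint is
$$\frac1{LJ}\sum_{(v,u)\in E(s)}\sum_{h=1}^W\frac{\bar\mu(B_{v,u+h})}h.$$
All rounds of a leaf have the same set $E(s)$, so the prediction for $s$ is (5). No index wraps around, and the error vector of $s$ is exactly $\mathcal K\mu(s)/(LJ)$.

The remaining mass equals the number of bad rounds, and each unit of it costs at most $D^2$. At a node of capacity $C$, at most $2W+1\le3W$ main children violate the condition, and each holds at most $C/H$ rounds. By Lemma 3.3, the number of bad rounds is at most $6(L+k)WT/H\le\epsilon^2T/D^2$. ∎

For Lemma 3.6(3) we need an estimate for a single cycle.

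**Lemma C.1.** *Let $R:\mathcal Z\to\mathbb R$ be convex and satisfy (2). Let $(x_u)$ be a periodic sequence in $\mathcal Z$ with mean $\bar x$, and put $\Delta=\mathbb E_uR(x_u)-R(\bar x)$. Then*
$$\mathbb E_u\Big\|\sum_{h=1}^W\frac{x_{u+h}-x_{u-h}}h\Big\|^2\le36J\Delta.$$

*Proof.* Let $A_w^\pm=\frac1w\sum_{h=1}^wx_{u\pm h}$, and define
$$\delta_w=\mathbb E\|A_w^+-A_w^-\|^2,\qquad\Psi(w)=w\big(\mathbb ER(A_w^+)-R(\bar x)\big).$$
Convexity gives $0\le\Psi(w)\le w\Delta$ and $\Psi(2w)\le2\Psi(w)$. Split a window of length $2w+1$ into its middle term and its two halves. Convexity and (2) give
$$\Psi(2w+1)\le\Delta+2\Psi(w)-\tfrac w2\delta_w.$$
It follows that $\delta_w\le6\Delta$, and that
$$\tfrac w2\delta_w\le\Delta+4\Psi(w)-\Psi(2w)-\Psi(2w+1).$$
Multiply the last inequality by $\eta_w=4^{-\lfloor\log_2w\rfloor}\ge w^{-2}$ and sum over $w\le W$. Since $\eta_w=4\eta_{2w}=4\eta_{2w+1}$, the $\Psi$ terms telescope to at most $4\Psi(1)=4\Delta$. Since $\sum_w\eta_w\le2$, we obtain $\sum_{w\le W}\delta_w/w\le12\Delta$.

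Summation by parts gives
$$\sum_{h=1}^W\frac{x_{u+h}-x_{u-h}}h=\sum_{w=1}^W\frac{A_w^+-A_w^-}{w+1}+\frac W{W+1}\big(A_W^+-A_W^-\big).$$
By the triangle and Cauchy–Schwarz inequalities, the $L^2$ norm is at most $\sqrt{12J\Delta}+\sqrt{6\Delta}\le6\sqrt{J\Delta}$. ∎

*Proof of Lemma 3.6.* Each function $\mathcal K_vx$ is supported on $v$, is constant on each child of $v$, and sums to zero. For each $s$, at most $L$ of the values $\mathcal K_vx(s)$ are nonzero.

**Part 1.** Lemma 3.3 gives $\|\mathcal K_va(s)\|\le4\sigma J$, which proves the first bound. In the Euclidean norm, the functions $\mathcal K_va$ are orthogonal by the properties just listed. Let $\Omega_v$ be the union of the full main children of $v$. Apply (4) to the sequence $\bar a(B_{v,u})-c_v$ to get
$$\sum_s\|\mathcal K_va(s)\|^2\le64\sigma^2|\Omega_v|.$$
Since $\sum_v|\Omega_v|\le LT$, the second bound follows.

**Part 2.** Draw a top node $v_0$ with probability proportional to its size. For each non-leaf node $v$, draw two children $\omega_v,\omega_v'$ with probability proportional to size. All draws are independent. Follow $\omega$ from $v_0$ to a leaf, and let $\Gamma$ be the set of non-leaf nodes visited. The leaf reached has the same law as the leaf of a uniform round.

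Suppose that $g_v$ is a vector-valued function on the children of $v$ with $\mathbb Eg_v(\omega_v)=0$. We claim that
$$\Big\|\sum_{v\in\Gamma}g_v(\omega_v)\Big\|_{L^2}\quad\text{and}\quad\Big\|\sum_{v\in\Gamma}g_v(\omega_v')\Big\|_{L^2}\quad\text{are within a factor }\beta.\tag{7}$$
To see this, walk down the path. At each node, reveal first the unordered pair $\{\omega_v,\omega_v'\}$ and then its order. The vectors
$$\tfrac12\big(g_v(\omega_v)+g_v(\omega_v')\big),\qquad\tfrac12\big(g_v(\omega_v)-g_v(\omega_v')\big)$$
form a martingale difference sequence, padded with zeros after the leaf. Changing the sign of every second term exchanges the two sums, which proves (7).

Now set $g_v(B)=\bar z(B)-\bar z(v)$. Condition on $\Gamma$, which is independent of $\omega'$, and put $g(\omega')=\sum_{v\in\Gamma}g_v(\omega_v')$. Let $\vartheta$ act on all coordinates of $\omega'$ at once: it advances a full main child to the next one cyclically, and it fixes every other child. Full main children of a node have equal size, so $\vartheta$ preserves the law of $\omega'$. Coordinates fixed by $\vartheta$ cancel in the following differences, so
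$$\sum_{v\in\Gamma}\mathcal K_vz(\omega_v')=\sum_{h=1}^W\frac{g(\vartheta^h\omega')-g(\vartheta^{-h}\omega')}h.$$
Apply (4) on each orbit of $\vartheta$, and then average over $\Gamma$. Together with two uses of (7), this gives
$$\|\mathcal Kz\|_{L^2}\le\beta\Big\|\sum_{v\in\Gamma}\mathcal K_vz(\omega_v')\Big\|_{L^2}\le\beta\hbar\Big\|\sum_{v\in\Gamma}g_v(\omega_v')\Big\|_{L^2}\le\beta^2\hbar\Big\|\sum_{v\in\Gamma}g_v(\omega_v)\Big\|_{L^2}.$$
The last sum telescopes to $\bar z(\text{leaf})-\bar z(v_0)$, which has norm at most $\operatorname{diam}\mathcal Z$.

**Part 3.** Let $R$ be convex and satisfy (2). Put $\mathcal R(B)=|B|\,R(\bar z(B))$, with $\mathcal R(\emptyset)=0$. By convexity, $\mathcal R$ is subadditive on disjoint sets. Lemma C.1 therefore gives
$$\sum_s\|\mathcal K_vz(s)\|^2\le36J\Big(\sum_{u<H_v}\mathcal R(B_{v,u})-\mathcal R(\Omega_v)\Big)\le36J\Big(\sum_{B\text{ child of }v}\mathcal R(B)-\mathcal R(v)\Big).$$
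Summed over non-leaf $v$, the right side telescopes to at most $36JT(\sup R-\inf R)$. Finally, $\|\mathcal Kz(s)\|^2\le L\sum_v\|\mathcal K_vz(s)\|^2$. Average over $s$ and take the infimum over $R$. ∎

### C.4 Proof of the main theorem

*Proof of Theorem 3.1.* For every $T\ge C_{k,L}$, Lemmas 3.4 and 3.5 give
$$\frac{\mathbb E\,\mathsf{Cal}_T^{\|\cdot\|^2}}T\le\mathbb E\left(\frac{\|\mathcal Ka\|_{L^2}+\|\mathcal Kz\|_{L^2}}{LJ}\right)^2+2\epsilon^2.\tag{8}$$
By Section 2.1, a bound on this expectation also gives a deterministic guarantee for announced distributions. The definitions give
$$\log C_{k,L}=O_\tau\big(k\Lambda+(L+k)\log H\big).\tag{9}$$

(a) Put $A=\min\{36\rho(\mathcal Z)/\epsilon^2,\ \kappa\operatorname{diam}(\mathcal Z)/\epsilon\}$. Take $L=k$ and $W=\lceil e^{A/k}\rceil$, so that $LJ\ge A$. By Lemma 3.6, the right side of (8) is at most $(4\epsilon+\epsilon)^2+2\epsilon^2\le(6\epsilon)^2$. Since $\log H=O(\Lambda+A/k)$, the bound (9) is $O_\tau(k\Lambda+A)$.

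(b) Take $\mathcal Z=\{0\}$, $W=\lceil e^\Lambda\rceil$ and $L=\lceil64\sigma^2/(\epsilon\Lambda)^2\rceil$. Then $J\ge\Lambda$, and by Lemma 3.6(1) the right side of (8) is at most $3\epsilon^2$. Since $\log H=O(\Lambda)$, the bound (9) is $O((k+L)\Lambda)$, as required.

(c) Take $\mathcal Q=\{0\}$ with center $0$, $\mathcal Z=\mathcal P$, $D=\operatorname{diam}\mathcal P$ and $k=L=b=1$. Every round now enters the main stream, so $\pi_t$ does not depend on $\mu_t$. We may therefore announce the law of $p_\ell$ under $\ell\sim\pi_t$, and afterwards set $\mu_t=y_t$. This is a windowed form of the forecaster of [FM26]. Its error is at most $\mathsf{HintCal}$, so Lemma 3.4 is not needed.

We may also take $m=M=1$, since the capacity bound, Lemma 3.5 and Lemma 3.6(3) do not use the values of these parameters. With $W=\lceil e^{36\rho(\mathcal P)/\epsilon^2}\rceil$, the average squared error for every $T\ge H$ is at most
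$$36\rho(\mathcal P)/J+\epsilon^2\le2\epsilon^2.$$
Since $\epsilon^2\le D^2\le4\rho(\mathcal P)$, we have $\log H=O(\rho(\mathcal P)/\epsilon^2)$. Replace $\epsilon$ by $\epsilon/2$. ∎

*Proof of Corollary 3.2.* Fix $n\in\mathbb N$, and let $\mathcal Q$ be as in Lemma 2.2(3). Round each coordinate of $y\in\mathcal P$ toward zero to a multiple of $n^{-1/r}$. This writes $y=a+z$ with $a\in\mathcal Q$ and $|z_x|\le\min\{n^{-1/r},|y_x|\}$. Thus
$$\|z\|_q^q\le n^{-(q-r)/r}\|y\|_r^r\le n^{-q\theta},$$
and $\mathcal P\subseteq\mathcal Q+n^{-\theta}\mathcal B_q^d$. Theorem 3.1(a), with $D=2$ and accuracy $\epsilon/6$, gives
$$\log T^\star(\epsilon)=O_q\big(n\log(n/\epsilon)+n^{-\theta}/\epsilon\big).$$
Choose $n=\lceil(\epsilon\log(1/\epsilon))^{-1/(1+\theta)}\rceil$. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* Set aside $n$ disjoint groups of $g=\lceil(16n)^r\rceil$ coordinates, indexed by $j=0,\dots,n-1$. For each dyadic interval $I\subseteq[2^{n-1}]$ of length $2^j$, independently draw a uniform coordinate $x_I$ from group $j$. The adversary plays
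$$y_t=n^{-1/r}\sum_{I\ni t}e_{x_I}\in\mathcal P.$$

The interval $[t,2^{n-1}]$ is a disjoint union of a family $\mathcal I_t$ of dyadic intervals of distinct lengths. Put $f_t=\sum_{I\in\mathcal I_t}e_{x_I}$. This vector has three properties.

- It satisfies $\|f_t\|_{q'}\le n^{1-1/q}$.
- We have $\langle f_t,y_s\rangle\ge n^{-1/r}$ for $s\ge t$, and $\langle f_t,y_s\rangle\ge0$ for all $s$.
- It is independent of $y_1,\dots,y_{t-1}$, and hence of $\mathbf x_t$.

Call a pair $(t,p)$ *lucky* if $|\langle f_t,p\rangle|>n^{-1/r}/4$. For fixed $p\in\mathcal B_r^d$, Hölder's inequality gives
$$\mathbb E|\langle f_t,p\rangle|\le\frac{(ng)^{1-1/r}}g\le\frac{n^{-1/r}}{16}.$$
By Markov's inequality and independence, the forecaster puts expected total mass at most $T/4$ on lucky pairs.

Fix a prediction $p$, and let $n_p'$ be its mass in the rounds $t$ for which $(t,p)$ is not lucky. If there is such a round, test $U_p$ against $f_t$ for the first one. This gives
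$$n^{1-1/q}\|U_p\|_q\ge\langle f_t,U_p\rangle\ge n^{-1/r}\big(n_p'-n_p/4\big).$$
If there is no such round, the last expression is at most zero, so the outer inequality still holds. Now sum over $p$, using $\sum_pn_p=T$ and $\mathbb E\sum_pn_p'\ge3T/4$. We obtain $\mathbb E\sum_p\|U_p\|_q\ge n^{-1-\theta}T/2$. ∎
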